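# A proximal gradient algorithm with power-law averaging for nonmonotone mixed variational inequality problems under an angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed variational inequalities in a real Hilbert space with a globally Lipschitz mapping $A$ and a convex function $g$. In place of monotonicity, we assume that the cosine of the angle between an increment of $T=A+\partial g$ and the increment of its argument is at least $-\gamma$, for a known $\gamma\in[0,1)$. We replace the geometric averaging in Hoai's algorithm NPROX by power-law averaging, and add restarts and a vanishing regularization. Each iteration uses one evaluation of $A$ and one proximal step. The method needs no line search or Lipschitz constant, but it stores past iterates. If a solution exists, the residual after $N$ iterations is $O(N^{-\beta})$ for any chosen $0<\beta<\frac2\pi\arccos\sqrt\gamma$. The range grows to $\beta<\frac2\pi\arccos\gamma$ if $T$ becomes monotone after an unknown change of variables that differs from the identity by a $\gamma$-Lipschitz map. In infinite dimension, no deterministic method has an exponent above $\frac2\pi\arccos\gamma$ on either class. Finally, we consider all classes of uniformly bi-Lipschitz equations defined by homogeneous quadratic inequalities between increments. Such a class has finite dimension-free deterministic complexity exactly when it satisfies the angle condition up to sign. An explicit integral determines this complexity up to polynomial equivalence.

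*Keywords:* proximal gradient method, mixed variational inequality, nonmonotone operator, fractional difference, oracle complexity

*2010 MSC:* 49J40, 47J25, 65K15, 90C60

## 1. Introduction

Mixed variational inequality problems (MVIP) include composite minimization, complementarity problems and nonlinear equations. Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$, and let $g:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The task is to find $x^*\in\operatorname{dom}g$ with

$$\langle Ax^*,y-x^*\rangle+g(y)-g(x^*)\ge0\qquad\forall y\in\operatorname{dom}g. \tag{1.1}$$

Equivalently, $0\in Tx^*$ for $T=A+\partial g$. We write $\operatorname{Sol}(g,A)$ for the solution set and call $\|v\|$ the *residual* of a pair $(x,v)\in\operatorname{gph}T$.

Malitsky's golden ratio algorithm [16] and Hoai's NPROX [12] solve monotone MVIP by the iteration

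$$y^k=\frac{(\rho-1)x^k+y^{k-1}}{\rho},\qquad x^{k+1}=\operatorname{prox}_{\lambda_kg}(y^k-\lambda_kAx^k), \tag{1.2}$$

with $\rho>1$ and explicit stepsizes. Hoai closes by asking for extensions to locally Lipschitz or nonmonotone mappings. Recent work on the locally Lipschitz monotone case includes [20, 26]. Our subject is the nonmonotone case.

The standard assumption there is cohypomonotonicity, $\langle v-v',x-x'\rangle\ge-\tau\|v-v'\|^2$ on $\operatorname{gph}T$, or its weak Minty version, in which $(x',v')=(x^*,0)$. See [2, 8, 14, 22]. For $L$-Lipschitz $A$, the admissible range has been extended to $\tau<1/L$ [3]. Semimonotonicity [10] adds a multiple of $\|x-x'\|^2$. Each of these assumptions is a single quadratic inequality. Cohypomonotonicity in particular forces $T$ to be almost monotone along increments for which $\|v-v'\|/\|x-x'\|$ is small.

We allow the same amount of nonmonotonicity at every scale. For some $\gamma\in[0,1)$, we assume the *angle condition*

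$$\langle v-v',x-x'\rangle\ge-\gamma\|v-v'\|\,\|x-x'\|\qquad\forall (x,v),(x',v')\in\operatorname{gph}T. \tag{1.3}$$

For $\gamma=0$ this is monotonicity, and for $\gamma=1$ it would hold for every operator. An infinitesimal form of (1.3) appears in the invertibility theory of Sobolev mappings [13]. An important special case is *hidden monotonicity*: there is a map $F:\mathcal H\to\mathcal H$ such that

$$I-F\text{ is }\gamma\text{-Lipschitz},\qquad\langle v-v',Fx-Fx'\rangle\ge0\quad\forall (x,v),(x',v')\in\operatorname{gph}T. \tag{1.4}$$

Thus $(T,F)$ is a monotone pair in the sense of [1]. Algorithms for monotone pairs and for compositions [1, 23] use the two operators separately. Here $F$ is unknown.

In (1.2), the point $y^k$ is an average of past iterates with geometric weights. We use weights that decay like $j^{-1-\beta}$ instead. For globally Lipschitz $A$ we prove the following.

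- **Rates.** Let $0<\beta<\frac2\pi\arccos\sqrt\gamma$ under (1.3), or $0<\beta<\frac2\pi\arccos\gamma$ under (1.4). If $T^{-1}$ is Lipschitz, the restarted method converges R-linearly (Theorem 3.5). If we only know that a solution exists, a regularized version has residual $O(N^{-\beta})$ (Theorem 3.6).
- **Optimality.** In infinite dimension, no deterministic method has an exponent above $\frac2\pi\arccos\gamma$ (Theorem 4.2). This determines the optimal exponent, as a supremum, exactly under (1.4) and within a factor $\sqrt2$ under (1.3).
- **Necessity of the angle condition.** Take any class of uniformly bi-Lipschitz equations defined by homogeneous quadratic inequalities between increments. Its deterministic complexity in infinite dimension is finite if and only if it satisfies (1.3) up to sign. Theorem 4.3 bounds this complexity from both sides by powers of one explicit quantity.

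To our knowledge, no dimension-free rate was previously known under (1.3).

Several ingredients are classical. The weights are those of the Grünwald–Letnikov difference [15], and linear fractional systems are known to be stable on obtuse sectors [17]. Our nonlinear analysis uses multipliers in the spirit of Zames and Falb [28] and the homotopy argument of Megretski and Rantzer [18]. Its main new estimate is Lemma 3.2. Lower bounds for linear problems through polynomials and Green functions are well established [4, 7, 9, 19], and we claim no novelty for that technique. Section 4.2 uses the scaled relative graph [25], its convexity properties [21], and parameter continuation [6, 11].

Section 2 contains preliminary facts. Section 3 presents the algorithms and their rates, Section 4 the lower bounds and the classification, and Section 5 some open questions.

## 2. Preliminaries

Recall that $p=\operatorname{prox}_{\lambda g}(w)$ if and only if $(w-p)/\lambda\in\partial g(p)$. Put $\kappa=\sqrt{1-\gamma^2}$. We call a set-valued operator *$\mu$-expansive*, where $\mu>0$, if $\|v-v'\|\ge\mu\|x-x'\|$ on its graph.

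**Lemma 2.1.** *Let $T$ be any set-valued operator.*

(i) *Condition (1.4) implies (1.3).*

(ii) *Each condition is preserved, with the same $\gamma$, by translations of the graph, by multiplication of $T$ by a positive number, and by addition of $sI$ with $s\ge0$.*

(iii) *Under (1.3), for $s\ge0$ and $(x,v),(x',v')\in\operatorname{gph}T$,*
$$\|v-v'+s(x-x')\|\ge\kappa\max\{\|v-v'\|,\ s\|x-x'\|\}.$$

*Proof.* Write $h=x-x'$ and $w=v-v'$.

(i) We have $\langle w,h\rangle\ge\langle w,h-(Fx-Fx')\rangle\ge-\gamma\|w\|\|h\|$.

(ii) Only the addition of $sI$ needs comment. Adding $sh$ to $w$ does not increase its angle with $h$, which settles (1.3). For (1.4), use $\langle h,Fx-Fx'\rangle\ge(1-\gamma)\|h\|^2\ge0$.

(iii) We have $\|w+sh\|^2\ge\|w\|^2-2\gamma s\|w\|\|h\|+s^2\|h\|^2$. Complete the square in either variable. □

**Lemma 2.2.** *Let $A$ be $L$-Lipschitz and let $T=A+\partial g$ satisfy (1.3). Then $T+sI$ is onto for every $s>0$. If $T$ is $\mu$-expansive, then $T$ is onto as well.*

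*Proof.* The inclusion $w\in Tx+sx$ means $x=\operatorname{prox}_{g/s}((w-Ax)/s)$. For $s>L$, the right side is a contraction in $x$.

Suppose that $T+sI$ is onto, and put $\mu=0$ if expansiveness is not assumed. By Lemma 2.1(iii), $(T+sI)^{-1}$ is Lipschitz with constant $1/(\kappa\max\{s,\mu\})$. The inclusion $w\in Tx+s'x$ means $x=(T+sI)^{-1}(w+(s-s')x)$, so it is solvable whenever $|s-s'|<\kappa\max\{s,\mu\}$. Finitely many such steps reach any $s'>0$. They also reach $s'=0$ if $\mu>0$. □

We next fix notation for sequences $u=(u_k)_{k\in\mathbb Z}$. Let $(Su)_k=u_{k-1}$, let $\|u\|$ be the $\ell^2$ norm, and put $\|u\|_N^2=\sum_{k\le N}\|u_k\|^2$. For $q\in(0,1]$ and $t\in\mathbb R$, define

$$\Delta_q^t=(I-qS)^t,\qquad\Delta^t=\Delta_1^t$$

by the binomial series. On sequences that vanish for all sufficiently negative $k$, these are finite sums, and $\Delta_q^t\Delta_q^{t'}=\Delta_q^{t+t'}$. The operators are *causal*: the $k$th output depends only on inputs with index at most $k$. Causality and Parseval's identity give

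$$\|\Delta^tu\|_N\le2^t\|u\|_N\qquad(t\ge0). \tag{2.1}$$

For $0<\beta<1$, the coefficients of $\Delta^{-\beta}$ are positive, and

$$\Delta^\beta=I-\sum_{j\ge1}p_jS^j,\qquad p_1=\beta,\qquad p_{j+1}=\frac{j-\beta}{j+1}\,p_j. \tag{2.2}$$

The numbers $p_j$ are positive, sum to one, and have order $j^{-1-\beta}$.

For $q<1$, every $\Delta_q^t$ is bounded on $\ell^2(\mathbb Z;\mathcal H)$. Let $\Lambda$ be the Fourier multiplier with symbol $|1-qe^{i\omega}|\in[1-q,2]$. Since $|\arg(1-qe^{i\omega})|<\pi/2$, Parseval's identity gives

$$\|\Delta_q^tu\|=\|\Lambda^tu\|,\qquad\langle\Delta_q^\beta u,\Lambda u\rangle\ge\cos\frac{\pi\beta}2\,\|\Lambda^{(1+\beta)/2}u\|^2. \tag{2.3}$$

## 3. Power-law averaging for the proximal gradient method solving nonmonotone MVIP

Throughout this section we impose the following conditions.

**(A1)** $g$ is proper, convex and lower semicontinuous.

**(A2)** $A:\mathcal H\to\mathcal H$ is $L$-Lipschitz.

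**(A3)** $T=A+\partial g$ satisfies (1.3) and $0<\beta<\frac2\pi\arccos\sqrt\gamma$, or it satisfies (1.4) and $0<\beta<\frac2\pi\arccos\gamma$.

Set

$$a=\frac{1-\beta}2,\qquad b=\frac{1+\beta}2,\qquad c=\cos\frac{\pi\beta}2.$$

Put $\tilde\gamma=\gamma/c$ in the first case of (A3), and $\tilde\gamma=\gamma$ in the second. In both cases,

$$\delta:=c-\tilde\gamma>0.$$

Fix $\eta\in(0,\delta/8]$ and an initial stepsize $\lambda_0>0$, and put $\bar L=L+1/\lambda_0$. The letter $C$ denotes constants that depend only on $\gamma$, $\beta$ and $\eta$.

The basic routine halves the residual. We apply it to mappings $B=A+s(\cdot-u)$ with $u\in\mathcal H$ and $0\le s\le1/\lambda_0$. Such a $B$ is $\bar L$-Lipschitz, and $B+\partial g$ satisfies (A3) by Lemma 2.1.

---

**Algorithm 3.1**

**Step 0 (Input).** Take $B$, a pair $(x^0,v^0)\in\operatorname{gph}(B+\partial g)$ and a stepsize $\lambda>0$. Set $k=0$.

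**Step 1.** Compute
$$\begin{aligned}
y^k&=x^0+\sum_{j=1}^kp_j\,(x^{k+1-j}-x^0),\\
x^{k+1}&=\operatorname{prox}_{\lambda g}(y^k-\lambda Bx^k),\\
v^{k+1}&=(y^k-x^{k+1})/\lambda+Bx^{k+1}-Bx^k.
\end{aligned}$$

**Step 2.** If $\|v^{k+1}\|\le\frac12\|v^0\|$, return $(x^{k+1},v^{k+1})$ and $\lambda$.

**Step 3.** If $\lambda\|Bx^{k+1}-Bx^k\|>\eta\|x^{k+1}-x^k\|$, set
$$\lambda:=\frac\eta2\,\frac{\|x^{k+1}-x^k\|}{\|Bx^{k+1}-Bx^k\|}$$
and $k:=0$. Otherwise set $k:=k+1$. Go to Step 1.

---

We always have $v^{k+1}\in(B+\partial g)x^{k+1}$. An *iteration* is one execution of Step 1, and it needs one new value of $A$. The test in Step 3 is of the kind used in NPROX. We call a change of $\lambda$ a *cut*, and the iterations made with one value of $\lambda$ within one call a *run*.

In successive calls, the first uses $\lambda_0$ and each later one inherits the returned stepsize. An initial pair can be obtained by one proximal gradient step from any point.

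**Lemma 3.1.** *In any sequence of calls, each cut divides the stepsize by more than two, and all stepsizes are at least $\eta/(2\bar L)$. The total number of cuts is at most $\log_2(2\lambda_0\bar L/\eta)$.*

*Proof.* The first claim follows from the test in Step 3. The second holds because $B$ is $\bar L$-Lipschitz and $\lambda_0\ge1/\bar L$. Together they give the third. □

The next lemma turns a condition on pairs of points into an inequality for whole sequences.

**Lemma 3.2.** *Let $M$ be an operator that satisfies (A3) in place of $T$, with $0\in M0$. Let $q\in(0,1)$, and let $x,v\in\ell^2(\mathbb Z;\mathcal H)$ satisfy $v_k\in Mx_k$ for all $k$. Then*

$$\langle v,\Lambda x\rangle\ge-\tilde\gamma\,\|\Lambda^av\|\,\|\Lambda^bx\|. \tag{3.1}$$

*Proof.* For $t>0$ put $\mathcal E_t(u,w)=\langle u,\Lambda^2(t+\Lambda^2)^{-1}w\rangle$. We have $\Lambda^2=(1+q^2)I-q(S+S^*)$. The Neumann series shows that $t(t+\Lambda^2)^{-1}$ is convolution with an even nonnegative sequence $(m_j)$ of total mass $m=t/(t+(1-q)^2)<1$. Therefore

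$$\mathcal E_t(u,w)=(1-m)\sum_k\langle u_k,w_k\rangle+\frac12\sum_{j,k}m_{j-k}\langle u_j-u_k,w_j-w_k\rangle. \tag{3.2}$$

For $0<\tau<1$, the scalar identity $r^\tau=\frac{\sin\pi\tau}\pi\int_0^\infty\frac r{t+r}\,t^{\tau-1}dt$ gives

$$\langle u,\Lambda^{2\tau}w\rangle=\frac{\sin\pi\tau}\pi\int_0^\infty\mathcal E_t(u,w)\,t^{\tau-1}\,dt. \tag{3.3}$$

Suppose that (1.3) holds. Apply it to each term of (3.2), using $0\in M0$ in the first sum. The Cauchy–Schwarz inequality then yields

$$\mathcal E_t(v,x)\ge-\gamma\,\mathcal E_t(v,v)^{1/2}\,\mathcal E_t(x,x)^{1/2}.$$

Insert this in (3.3) with $\tau=1/2$. Since $t^{-1/2}=(t^{a-1}t^{b-1})^{1/2}$, a second use of Cauchy–Schwarz gives

$$\langle v,\Lambda x\rangle\ge-\frac{\gamma}{\sqrt{\sin\pi a\,\sin\pi b}}\,\|\Lambda^av\|\,\|\Lambda^bx\|.$$

This is (3.1), because $\sin\pi a=\sin\pi b=c$.

Suppose that (1.4) holds, and put $e_k=x_k-Fx_k+F0$. Then $\|e_k\|\le\gamma\|x_k\|$ and $\|e_j-e_k\|\le\gamma\|x_j-x_k\|$. By (3.2),

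$$\mathcal E_t(v,x-e)\ge0,\qquad\mathcal E_t(e,e)\le\gamma^2\,\mathcal E_t(x,x).$$

By (3.3), it follows that $\langle v,\Lambda x\rangle\ge\langle v,\Lambda e\rangle=\langle\Lambda^av,\Lambda^be\rangle$ and $\|\Lambda^be\|\le\gamma\|\Lambda^bx\|$. This proves (3.1). □

The operator $\Lambda$ is not causal, so (3.1) cannot be applied directly to a finite run. The following lemma supplies the finite version.

**Lemma 3.3.** *Let $M$ be as in Lemma 3.2, and suppose that $M+sI$ is onto for all $s>0$. Let $v_k\in Mx_k$ for $k\le N$, with $x_k=v_k=0$ for all sufficiently negative $k$. Then*

$$\|\Delta^bx\|_N\le\frac2\delta\,\|\Delta^a(\Delta^\beta x+v)\|_N. \tag{3.4}$$

*Proof.* After a shift of indices, all sequences in this proof vanish for $k\le0$. Fix $q\in(0,1)$. For $s\ge0$ and a sequence $f$, consider the system

$$\Delta_q^\beta\xi+w=f,\qquad w_k\in(M+sI)\xi_k\quad\text{for all }k. \tag{3.5}$$

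Its $k$th equation is

$$f_k+\sum_{j\ge1}p_jq^j\xi_{k-j}\in\big(M+(1+s)I\big)\xi_k. \tag{3.6}$$

By surjectivity and Lemma 2.1(iii), the system has a unique solution, which depends causally on $f$.

*An a priori estimate.* Suppose that $f,\xi\in\ell^2$, so that $w\in\ell^2$. Put $X=\|\Lambda^b\xi\|$ and $Y=\|\Lambda^af\|$. Since $a+\beta=b$, we have $\|\Lambda^aw\|\le X+Y$. Lemma 3.2 for $M+sI$ and (2.3) give

$$-\tilde\gamma(X+Y)X\le\langle w,\Lambda\xi\rangle\le XY-cX^2.$$

Hence

$$\|\Lambda^b\xi\|\le\frac2\delta\|\Lambda^af\|. \tag{3.7}$$

In particular $\|\xi\|\le K\|f\|$, where $K=4/(\delta(1-q))$ does not depend on $s$.

*Square summability.* Call $s$ *good* if $f\in\ell^2$ always implies $\xi\in\ell^2$. By (3.6) and Lemma 2.1(iii),

$$\kappa(1+s)\|\xi\|_n\le\|f\|_n+\|\xi\|_n\qquad\text{for all }n.$$

Thus all large $s$ are good.

If $s$ is good, then truncating $f$ and using causality shows that $\|\xi\|_n\le K\|f\|_n$ for every sequence $f$. Let $s'\ge0$ with $|s-s'|\le1/(2K)$. A solution $\xi$ for $s'$ and $f$ is also a solution for $s$ and $f+(s-s')\xi$. Therefore $\|\xi\|_n\le K\|f\|_n+\frac12\|\xi\|_n$ for all $n$, and $s'$ is good. After finitely many steps we find that $s=0$ is good.

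*Truncation.* Put $\hat f=\Delta_q^\beta x+v$ up to index $N$, and let

$$f=\Delta_q^{-a}\big(\mathbf 1_{\{k\le N\}}\,\Delta_q^a\hat f\big)\in\ell^2.$$

Then $f$ agrees with $\hat f$ up to index $N$. The solution $\xi\in\ell^2$ of (3.5) with $s=0$ therefore agrees with $x$ up to index $N$. By (2.3) and (3.7),

$$\|\Delta_q^bx\|_N\le\|\Lambda^b\xi\|\le\frac2\delta\|\Delta_q^af\|=\frac2\delta\|\Delta_q^a(\Delta_q^\beta x+v)\|_N.$$

The two ends involve only finite sums, so we may let $q\to1$. □

**Lemma 3.4.** *Suppose that $B+\partial g$ is $\mu$-expansive. Then a call of Algorithm 3.1 terminates. If it makes $J$ cuts, it takes at most $C\big(1+J+(\bar L/\mu)^{1/\beta}\big)$ iterations.*

*Proof.* Write $T_B=B+\partial g$ and $r=\|v^0\|$. If $r=0$, then $x^1=x^0$ and $v^1=0$, so assume $r>0$. By Lemma 2.2, $T_B^{-1}$ is defined everywhere and is $1/\mu$-Lipschitz. Let $z=T_B^{-1}0$.

Consider a run with stepsize $\lambda$, and put $n=\lceil(\lambda\mu)^{-1/\beta}\rceil$. Suppose that its first $N\ge n$ iterations cause neither a return nor a cut. We show that $N\le Cn$.

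For the analysis only, give the run a past that starts at the solution. Define

$$h_k=\begin{cases}1+k/n,&-n\le k\le0,\\0,&\text{otherwise},\end{cases}$$

and set $v^k=h_kv^0$ and $x^k=T_B^{-1}v^k$ for $k<0$. Put

$$X_k=x^k-z,\qquad V_k=\lambda v^k,\qquad\xi_k=X_{\min\{k,0\}}.$$

Let $d_k=\lambda(Bx^k-Bx^{k-1})$ for $k\ge1$, and $d_k=0$ for $k\le0$.

By (2.2), for $k\ge1$ we have $(\Delta^\beta(X-\xi))_k=x^k-y^{k-1}=d_k-V_k$. Also $X-\xi$ vanishes for $k\le0$. Hence, for all indices up to $N$,

$$f:=\Delta^\beta X+V=\Delta^\beta\xi+\lambda hv^0+d. \tag{3.8}$$

We estimate $\Delta^a$ of each term on the right.

Let $\chi$ be the indicator of $\{-n+1,\dots,0\}$. Both $\chi$ and $h$ have $\ell^1$ norm at most $n$ and total variation $2$. Their Fourier transforms are therefore bounded by $\min\{n,\pi/|\omega|\}$ for $|\omega|\le\pi$. Since $0<2a<1$, Parseval's identity gives

$$\|\Delta^{-a}\chi\|^2\le Cn^{1+2a}=Cn^{2-\beta},\qquad\|\Delta^ah\|^2\le Cn^{1-2a}=Cn^\beta.$$

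We have $\|(\Delta\xi)_k\|\le\frac r{n\mu}\chi_k$, and $\Delta^{a+\beta}\xi=\Delta^{-a}\Delta\xi$. The coefficients of $\Delta^{-a}$ are positive, so

$$\|\Delta^{a+\beta}\xi\|\le\frac{Cr}{\mu}\,n^{-\beta/2}\le C\lambda r\,n^{\beta/2}.$$

No cut has occurred, so $\|d\|_N\le\eta\|\Delta X\|_N$. Two applications of (2.1) give

$$\|\Delta^ad\|_N\le4^a\eta\|\Delta^bX\|_N\le2\eta\|\Delta^bX\|_N.$$

Lemma 3.3 applies to $M=\lambda T_B(\cdot+z)$ and gives $\|\Delta^bX\|_N\le\frac2\delta\|\Delta^af\|_N$. As $\eta\le\delta/8$, (3.8) now yields

$$\|\Delta^af\|_N\le C\lambda r\,n^{\beta/2}+\tfrac12\|\Delta^af\|_N.$$

Since $\Delta^aV=\Delta^af-\Delta^bX$, we conclude that

$$\|\Delta^aV\|_N\le C\lambda r\,n^{\beta/2}.$$

To recover $V$ from $\Delta^aV$ up to index $N$, only the first $N+n\le2N$ coefficients of $(1-\zeta)^{-a}$ are needed. Evaluating this series at $\zeta=1-1/(2N)$ shows that their sum is at most $4(2N)^a$. Young's inequality gives $\|V\|_N\le C\lambda rN^an^{\beta/2}$. No return has occurred, so

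$$\frac{Nr^2}4\le\sum_{k=1}^N\|v^k\|^2\le Cr^2N^{1-\beta}n^\beta.$$

Thus $N\le Cn$, and a run takes at most $C(1+(\lambda\mu)^{-1/\beta})$ iterations. By Lemma 3.1, the stepsizes of the $J+1$ runs decrease geometrically and are at least $\eta/(2\bar L)$. Summing over the runs proves the claim. □

Our first theorem is a nonmonotone counterpart of the R-linear convergence theorem in [12]. The method does not use $\mu$.

**Theorem 3.5.** *Assume (A1)–(A3), and let $T$ be $\mu$-expansive. Then (1.1) has a unique solution $x^*$. Starting from $(x^0,v^0)\in\operatorname{gph}T$, make $m\ge1$ successive calls of Algorithm 3.1 with $B=A$, each from the output of the previous one. The final pair $(x,v)$ satisfies*

$$\mu\|x-x^*\|\le\|v\|\le2^{-m}\|v^0\|,$$

*and the total number of iterations is at most*

$$Cm\big(1+(\bar L/\mu)^{1/\beta}\big)+C\log(\lambda_0\bar L).$$

*Proof.* Existence follows from Lemma 2.2. Uniqueness and the first inequality follow from expansiveness. Each call halves the residual, and Lemmas 3.1 and 3.4 bound the number of iterations. □

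Without expansiveness, we add a regularization and let it tend to zero.

---

**Algorithm 3.2**

**Step 0 (Initialization).** Take $(u^0,w^0)\in\operatorname{gph}T$. Put $s_i=2^{-i}/\lambda_0$ for $i\ge0$, and $m=\lceil\log_2(6/\kappa)\rceil$. Set $i=1$.

**Step 1.** Make $m$ successive calls of Algorithm 3.1 with $B=A+s_i(\cdot-u^0)$, starting from the pair
$$\big(u^{i-1},\ w^{i-1}+s_i(u^{i-1}-u^0)\big).$$
Denote the result by $(u^i,r^i)$.

**Step 2.** Put $w^i=r^i-s_i(u^i-u^0)\in Tu^i$. Set $i:=i+1$ and go to Step 1.

---

**Theorem 3.6.** *Assume (A1)–(A3), let $z\in\operatorname{Sol}(g,A)$, and put $R=\|u^0-z\|+\lambda_0\|w^0\|$. After $N\ge1$ iterations in total, the latest pair $(u^i,w^i)$ of Algorithm 3.2 satisfies*

$$w^i\in Au^i+\partial g(u^i),\qquad\|w^i\|\le\frac{C\bar LR}{N^\beta}.$$

*Moreover $\|u^i-u^0\|\le3R/\kappa$ for all $i$, and every strong cluster point of $\{u^i\}$ solves (1.1).*

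*Proof.* The operator $T_i=T+s_i(\cdot-u^0)$ is $\kappa s_i$-expansive by Lemma 2.1(iii), so all calls terminate. Put $r^0=w^0$. We show by induction that

$$\|r^i\|\le s_iR. \tag{3.9}$$

This holds for $i=0$. Suppose that it holds for $i$. Since $r^i\in T_iu^i$ and $s_i(z-u^0)\in T_iz$, we have $\kappa s_i\|u^i-z\|\le2s_iR$. Hence

$$\|u^i-u^0\|\le3R/\kappa,\qquad\|w^i\|\le4s_iR/\kappa. \tag{3.10}$$

Stage $i+1$ starts with the vector $r^i-s_{i+1}(u^i-u^0)$, whose norm is at most $5s_{i+1}R/\kappa$. The stage multiplies this norm by at most $\kappa/6$. This proves (3.9) for $i+1$.

We have $\bar L/s_i\ge1$ for all $i$. By Lemma 3.4, stage $i$ takes at most $C(\bar L/s_i)^{1/\beta}$ iterations, plus $C$ for each cut. By Lemma 3.1, the total number of cuts is at most $C(\bar L/s_0)^{1/\beta}$. The first $i$ stages therefore take at most $C(\bar L/s_i)^{1/\beta}$ iterations.

If stage $i+1$ is unfinished after $N$ iterations, it follows that $s_i\le C\bar LN^{-\beta}$. Together with (3.10), this gives the rate. The last claim holds because $\operatorname{gph}T$ is closed and $w^i\to0$. □

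**Remark 3.7.** Let $G$ be monotone and Lipschitz, and let $F$ be $m_F$-strongly monotone and $L_F$-Lipschitz. Put $\gamma=\sqrt{1-m_F^2/L_F^2}$. Then $G\circ F$ satisfies (1.4) with the map $(m_F/L_F^2)F$. By the triangle inequality for angles, $F\circ G$ satisfies (1.3). Neither composition need be monotone, and the algorithms evaluate only the composition.

If $\mathcal H=\mathbb R^n$, $F$ acts coordinatewise and $g$ is separable, then $G\circ F+\partial g$ also satisfies (1.4). This covers $\ell^1$ penalties and box constraints.

**Remark 3.8.** Identify $\mathbb R^4$ with $\mathbb C^2$, and take $g=0$ and $A=\operatorname{diag}(\mu e^{i\theta},Le^{i\theta})$, where $0<\mu\le L$, $\gamma>0$ and $\theta=\pi/2+\arcsin\gamma$. Condition (1.4) holds with $F=\kappa e^{i\arcsin\gamma}I$. The weak Minty condition requires $\tau\ge\gamma/\mu$, which exceeds $1/L$ as soon as $L/\mu>1/\gamma$.

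With a constant stepsize $\lambda$, the characteristic equation of (1.2) in the first coordinate is

$$\rho t(t-1)+\lambda\mu e^{i\theta}(\rho t-1)=0.$$

It has a root $t=1-(1-1/\rho)\lambda\mu e^{i\theta}+O(\lambda^2\mu^2)$, and $|t|>1$ when $\lambda\mu$ is small. Geometric averaging is then unstable on this example.

## 4. Lower bounds and the limits of solvability

In this section $g=0$, the space $\mathcal H$ is infinite dimensional, and the starting point is $0$. A *method with $N$ evaluations* queries $A$ at points $w_1,\dots,w_N$ and outputs a point $w_{N+1}$. Each point is an arbitrary deterministic function of the previous answers.

Let $K\subset\mathbb C\setminus\{0\}$ be nonempty, compact and symmetric about the real axis. Call a linear operator *$K$-diagonal* if $\mathcal H$ is an orthogonal sum of invariant lines and planes, on each of which it acts as multiplication by a number in $K$. Here planes are identified with $\mathbb C$. Put

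$$E_N(K)=\inf\Big\{\max_K|p|:\ p\text{ a real polynomial},\ \deg p\le N,\ p(0)=1\Big\}.$$

The following is a version of the classical resisting oracle argument [19].

**Lemma 4.1.** *For every method with $N$ evaluations, there are a $K$-diagonal operator $Q$ and a unit vector $u_1$ such that, on $Ax=Qx-u_1$, the output satisfies $\|Aw_{N+1}\|\ge E_N(K)$.*

*Proof.* We may assume that $E_N(K)>0$. The minimax theorem gives a probability measure $\sigma$ on $K$ with $\int|p|^2d\sigma\ge E_N(K)^2$ for all admissible $p$. By Carathéodory's theorem and symmetrization, we can take $\sigma$ finitely supported and symmetric.

Let $\mathcal K$ be the real subspace of $L^2(\sigma)$ consisting of the functions with $h(\bar z)=\overline{h(z)}$. Multiplication by $z$ is $K$-diagonal on $\mathcal K$. The functions $1,z,\dots,z^N$ are independent, since otherwise some admissible $p$ would vanish on the support of $\sigma$. Orthonormalize them to obtain $e_1=1,e_2,\dots,e_{N+1}$, and complete these to an orthonormal basis.

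We choose orthonormal images $u_j\in\mathcal H$ of the $e_j$ while the method runs. We also choose auxiliary planes, orthogonal to each other and to all $u_j$. On these planes, $Q$ acts as a fixed number $z_0\in K$.

When $w_k$ is announced, $u_1,\dots,u_{k-1}$ and finitely many planes have been chosen. If $w_k$ has a nonzero component orthogonal to all of them, add a plane containing that component. Then choose $u_k$ orthogonal to everything chosen so far. Since $ze_j\in\operatorname{span}(e_1,\dots,e_{j+1})$ for $j\le N$, the value $Aw_k$ is now determined.

After treating $w_{N+1}$, choose the remaining $u_j$ and split the rest of $\mathcal H$ into auxiliary planes. The component of $w_{N+1}$ in the copy of $\mathcal K$ is a polynomial of degree less than $N$. The corresponding component of $Aw_{N+1}$ is therefore $-p$ for an admissible $p$. □

### 4.1. The optimal exponent

**Theorem 4.2.** *Let $\gamma\in[0,1)$, $\beta_*=\frac2\pi\arccos\gamma$, $0<\mu\le\kappa L/4$ and $N\ge1$. For every method with $N$ evaluations, there is an affine, $L$-Lipschitz, $\mu$-expansive mapping $A$ that satisfies (1.4), has a zero $x^*\ne0$, and gives*

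$$\|Aw_{N+1}\|\ge\exp\Big(-N\Big(\frac{4\mu}{\kappa L}\Big)^{1/\beta_*}\Big)\|A0\|.$$

*In particular, the choice $\mu=\kappa LN^{-\beta_*}/4$ gives*

$$\|Aw_{N+1}\|\ge\frac{\kappa L\|x^*\|}{4e\,N^{\beta_*}}.$$

*Proof.* Put $t=1+(4\mu/(\kappa L))^{1/\beta_*}\in(1,2]$ and $\nu=t(1-1/t)^{\beta_*}$. Then $4\mu/(\kappa L)\le\nu\le2$. For $|w|\ge1$ define

$$\psi(w)=\frac L4\big(\nu-w(1-1/w)^{\beta_*}\big),$$

and let $K$ be the image of the unit circle.

For $w=e^{i\omega}$ with $0<\omega<2\pi$, the number $-w(1-1/w)^{\beta_*}$ has modulus at most $2$ and argument $(\omega-\pi)(1-\beta_*/2)$. Since $\pi(1-\beta_*/2)=\pi/2+\arcsin\gamma$, Lemma 2.1 shows that every $z\in K$ satisfies

$$\mu\le|z|\le L,\qquad|\arg z|\le\pi/2+\arcsin\gamma.$$

Hence every $K$-diagonal operator is $L$-Lipschitz and $\mu$-expansive. It also satisfies (1.4), with $F$ defined block by block. On a block with $\operatorname{Re}z\ge0$, take $F=I$. On any other block, take $F=\kappa e^{\pm i\arcsin\gamma}$ with the sign of $\arg z$. Then $|1-F|=\gamma$ and $\operatorname{Re}(z\bar F)\ge0$.

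For an admissible $p$, the function $w^{-N}p(\psi(w))$ is holomorphic for $|w|>1$, including at infinity, and continuous up to the circle. Since $\psi(t)=0$, the maximum principle gives $E_N(K)\ge t^{-N}\ge e^{-N(t-1)}$. Now apply Lemma 4.1. The last claim follows from $\|A0\|\ge\mu\|x^*\|$. □

For $g=0$ and $\lambda_0=1/L$, Theorem 3.6 gives the residual bound $CL\|u^0-x^*\|N^{-\beta}$. Thus $\beta_*$ is the supremum of the attainable exponents under (1.4).

Under (1.3), the supremum lies between $\frac2\pi\arccos\sqrt\gamma$ and $\beta_*$. The ratio of these two numbers is at least $1/\sqrt2$. Indeed, the product formula for the cosine gives $\cos^2(t/\sqrt2)\ge\cos t$ on $[0,\pi/2]$.

### 4.2. Classes defined by quadratic inequalities

Let $\mathcal Q\subset\mathbb R^3$ be any set. Consider the class of all $A:\mathcal H\to\mathcal H$ such that

$$\alpha_0\|x-x'\|^2+\alpha_1\langle Ax-Ax',x-x'\rangle+\alpha_2\|Ax-Ax'\|^2\ge0 \tag{4.1}$$

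for all $x,x'\in\mathcal H$ and $\alpha\in\mathcal Q$. Lipschitz continuity, expansiveness, strong monotonicity, cocoercivity, cohypomonotonicity and semimonotonicity all have this form. Put

$$\Omega=\{z\in\mathbb C:\ \alpha_0+\alpha_1\operatorname{Re}z+\alpha_2|z|^2\ge0\ \ \forall\alpha\in\mathcal Q\}.$$

We assume that $\Omega$ is nonempty and compact, and that $0\notin\Omega$. This says that the class is nonempty and uniformly bi-Lipschitz. Let $L=\max_\Omega|z|$ and $d(t)=\operatorname{dist}(t,\Omega)$, and define

$$\ell=\min\Big\{\int_0^{2L}\frac{ds}{d(-s)},\ \int_0^{2L}\frac{ds}{d(s)}\Big\}\in(0,\infty].$$

Let $N(\Omega)$ be the least $N$ for which some method with $N$ evaluations guarantees $\|Aw_{N+1}\|\le\frac12\|A0\|$ on the whole class. If there is none, put $N(\Omega)=\infty$.

**Theorem 4.3.** *For every such class,*

$$\frac1{12}\,e^{\ell/24}\le N(\Omega)\le2\,e^{5\ell}.$$

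*The lower bound already holds for its affine members. In particular, $N(\Omega)$ is finite if and only if, for some $\gamma<1$, either all members of the class or all their negatives satisfy (1.3).*

*Proof.* For a member $A$ and $x\ne x'$, choose $z\in\mathbb C$ with

$$|z|=\frac{\|Ax-Ax'\|}{\|x-x'\|},\qquad\operatorname{Re}z=\frac{\langle Ax-Ax',x-x'\rangle}{\|x-x'\|^2}.$$

Then $z\in\Omega$. Hence $A$ is $L$-Lipschitz, and for real $s$,

$$\|Ax-Ax'+s(x-x')\|=|z+s|\,\|x-x'\|\ge d(-s)\|x-x'\|. \tag{4.2}$$

Conversely, every affine map with an $\Omega$-diagonal linear part satisfies (4.1), by summation over the blocks.

Since $d$ is $1$-Lipschitz, $\ell$ is finite exactly when $\Omega$ misses one of the two real half-axes. By compactness, $\Omega$ misses the negative half-axis exactly when $\operatorname{Re}z\ge-\gamma|z|$ on $\Omega$ for some $\gamma<1$. The last assertion of the theorem thus follows from the two bounds.

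*Upper bound.* Suppose that $\ell<\infty$. After replacing $A$ by $-A$ if necessary, the first integral equals $\ell$. Put

$$s_0=0,\qquad h_i=d(-s_i)/6,\qquad s_{i+1}=s_i+h_i,$$

and let $m$ be the first index with $s_m\ge2L$. Each interval $[s_i,s_{i+1}]\subset[0,2L]$ contributes at least $\log(7/6)$ to the integral. Thus $m\le1+\ell/\log(7/6)$.

We construct procedures $P_i(w,x)$ that return a point at which the norm of $(A+s_iI)(\cdot)-w$ is at most half its value at $x$. For $i=m$, take $P_m(w,x)=(w-Ax)/s_m$. This works because $L/s_m\le1/2$. For $i<m$, put

$$w'=w+h_ix,\qquad P_i(w,x)=x'=P_{i+1}\big(w',P_{i+1}(w',x)\big).$$

To check this, let

$$r=Ax+s_ix-w=Ax+s_{i+1}x-w',\qquad e=Ax'+s_{i+1}x'-w'.$$

By induction, $\|e\|\le\|r\|/4$. Since $d(-s_{i+1})\ge5h_i$, (4.2) gives $5h_i\|x'-x\|\le\|e-r\|\le5\|r\|/4$. Hence

$$\|Ax'+s_ix'-w\|=\|e-h_i(x'-x)\|\le\|r\|/2.$$

The procedure $P_0(0,0)$ halves the residual with $2^m\le2e^{5\ell}$ evaluations.

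*Lower bound.* By Lemma 4.1, it suffices to estimate $E_N(\Omega)$ from below. The map $z\mapsto(\operatorname{Re}z,|z|^2)$ sends $\Omega_+=\Omega\cap\{\operatorname{Im}z\ge0\}$ homeomorphically onto a compact convex set.

If $\ell=\infty$, then $\Omega$ contains a positive and a negative number. By this convexity, it contains the circle that has them as the ends of a diameter. The circle surrounds $0$, so $E_N(\Omega)=1$ for all $N$ by the maximum principle.

If $\ell<24$, the bound follows from $N(\Omega)\ge1$.

Assume now that $24\le\ell<\infty$. Then $\operatorname{diam}\Omega_+\ge L/2$. Otherwise $d\ge L/2$ on a half-axis that makes an angle of at least $\pi/2$ with a point of $\Omega_+$ of modulus $L$, and then $\ell\le4$.

Let $U$ be the component of $\hat{\mathbb C}\setminus\Omega$ that contains $\infty$. It also contains $0$. Give $U$ its hyperbolic metric of curvature $-1$, and let $G$ be the value at $0$ of its Green function with pole at $\infty$. We use three classical facts [24, 27].

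- *Bernstein–Walsh inequality:* $E_N(\Omega)\ge e^{-NG}$.
- *Koebe's estimate:* in a simply connected proper subdomain of $\mathbb C$, the hyperbolic density at a point is at least $1/(2r)$, where $r$ is its distance to the boundary.
- *Myrberg's formula:* $G=\sum_j\log\coth(\rho_j/2)$, where the $\rho_j$ are the distances in the universal cover of $U$ from one lift of $0$ to all lifts of $\infty$.

For real $t\in U$ with $|t|\le2L$, choose $z_0,z_1\in\Omega_+$ with $|t-z_0|=d(t)$ and $|z_0-z_1|\ge L/4$. Since $\Omega_+$ is connected, the component of $\hat{\mathbb C}\setminus\Omega_+$ containing $U$ is simply connected. The map $(z-z_0)/(z-z_1)$ sends this component into $\mathbb C\setminus\{0\}$. By Koebe's estimate and domain monotonicity, the hyperbolic density of $U$ at $t$ is at least

$$\frac{|z_0-z_1|}{2\,|t-z_0|\,|t-z_1|}\ge\frac1{24\,d(t)}.$$

Each real half-axis contained in $U$ therefore has hyperbolic length at least $\rho:=\ell/24\ge1$. It is a geodesic, because it is fixed by the isometry $z\mapsto\bar z$.

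If $\Omega$ meets the real axis, then $\Omega$ is connected and $U$ is simply connected. Myrberg's sum then has a single term, with distance at least $\rho$.

Otherwise $U$ is doubly connected, and the extended real line is its simple closed geodesic. Let $\rho_+,\rho_-\ge\rho$ be the lengths of its two halves. The distances in Myrberg's sum are then $\rho_\pm+j(\rho_++\rho_-)$ for $j\ge0$.

In both cases,

$$G\le2\sum_{j\ge1}\log\coth(j\rho/2)\le8e^{-\rho}.$$

Consequently $N(\Omega)\ge(\log2)/G\ge e^\rho/12$. □

Thus, in every such class, the complexity of the nonlinear problems is bounded by one universal polynomial in the complexity of the affine ones.

### 4.3. The angle condition at a solution alone

Cohypomonotonicity can often be weakened to its Minty version. The angle condition cannot.

**Proposition 4.4.** *For every $\gamma\in(0,1)$ there is $L$ with the following property. For every $N$ and every method with $N$ evaluations, there is an $L$-Lipschitz mapping $A$ with a zero $z$ of norm one such that*

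$$\langle Ax,x-z\rangle\ge-\gamma\|Ax\|\,\|x-z\|\quad\forall x\in\mathcal H,\qquad\|Aw_{N+1}\|\ge\gamma/2.$$

*Proof.* Put $\varepsilon=\gamma/2$. In an infinite-dimensional normed space, the sphere is a Lipschitz retract of the ball [5]. Hence there is a Lipschitz map $\Phi:\mathcal H\to\mathcal H$ with $\Phi u=u$ for $\|u\|\ge\varepsilon$ and $\|\Phi u\|=\varepsilon$ for $\|u\|\le\varepsilon$.

Run the method on $\Phi$, and choose a unit vector $z$ orthogonal to all $w_k$ and $\Phi w_k$, $k\le N+1$. Transfer $\Phi$ to a map $\Phi'$ on $z^\perp$ by a linear isometry of $\mathcal H$ onto $z^\perp$ that fixes these vectors.

Let $\varphi:\mathbb R\to[0,1]$ be a fixed Lipschitz function with $\varphi(0)=1$ and $\varphi=0$ on $[1/2,\infty)$. Let $h(t)=-|t|$ for $t\le1/2$, and $h(t)=t-1$ for $t\ge1/2$. For $x=u+tz$ with $u\perp z$, define

$$Ax=u+\varphi(t)(\Phi'u-u)+h(t)z.$$

Since $\|\Phi'u-u\|\le2\varepsilon$, this map is Lipschitz, with a constant independent of $N$ and of the method. It vanishes at $z$ and agrees with $\Phi$ at every $w_k$. The method therefore has the same output on $A$, and the residual there is at least $\varepsilon$.

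Finally, $h(t)(t-1)\ge0$ gives $\langle Ax,x-z\rangle\ge\langle Ax,u\rangle$. The right side is nonnegative unless $t<1/2$ and $\|u\|<\varepsilon$. In that case $\|x-z\|\ge1/2$, and

$$\langle Ax,u\rangle\ge-\varepsilon\|Ax\|\ge-\gamma\|Ax\|\,\|x-z\|.\qquad\square$$

## 5. Conclusions

With power-law averaging, restarts and regularization, an explicit proximal gradient method has a polynomial residual rate on every solvable Lipschitz MVIP that satisfies (1.3). Under hidden monotonicity, its exponent comes arbitrarily close to the best one available to deterministic methods in infinite dimension. For uniformly bi-Lipschitz equations described by inequalities of the form (4.1), the angle condition up to sign is also necessary for dimension-free solvability.

We have not determined the exact exponent under (1.3) alone, nor whether the endpoint $\beta_*$ is attained under (1.4) for $\gamma>0$. Without expansiveness, we prove convergence of the residual but not of the whole sequence. Our bounds count evaluations of $A$ and of the proximal map. Forming $y^k$ directly costs a further $O(k)$ vector operations, and the stepsizes, unlike those of NPROX, never increase. A version with short memory and a numerical study are left for future work.
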